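# WHEN IS THE NORMAL SUBMODEL LEAST FAVORABLE? EXACT ASYMPTOTIC ERROR PROBABILITIES FOR WEAK AND STRONG SIGNALS UNDER A VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

We consider deciding the sign of a regression function at a point over the class of Fan (1993), in which the errors are constrained only by a known bound on their conditional variance. Let $\tau$ be the signal-to-noise ratio of the hardest pair, so that the normal submodel gives the asymptotic lower bound $\Phi(-\tau)$ on the minimax error probability. For $\tau^2\le1/2$ the true limit is $e^{-\tau^2}/2$, and we find the whole trade-off curve between the two kinds of error. For every fixed $\tau$ above an absolute constant, which we do not compute, the limit is exactly $\Phi(-\tau)$. Intermediate values of $\tau$ remain open. At any fixed, sufficiently high confidence level, the method also gives randomized intervals for a mean that have the normal-theory length and are asymptotically valid uniformly over all distributions obeying a known variance bound.

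*Key words and phrases.* Local linear smoothers, normal submodel, finite variance, minimax test, Edgeworth expansion.

**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with design density $f$, regression function $m$ and conditional variance $\sigma^2(\cdot)$. Take the point of interest to be $0$. Fan (1993) studied the class $\mathscr C_2$ of distributions satisfying, for all $x$ and $y$,

$$
\begin{gathered}
|m(x)-m(0)-m'(0)x|\le Cx^2/2,\qquad |m(0)|\le C^*,\\
\sigma^2(x)\le B,\qquad f(0)\ge b,\qquad |f(x)-f(y)|\le c|x-y|^\alpha .
\end{gathered}\tag{1.1}
$$

The constants are positive and known, $\alpha\le1$, and we assume that the class is nonempty. Fan showed that a local linear smoother is nearly minimax for squared error. His upper bound uses only two moments of the errors, while his lower bound comes from a submodel with normal errors.

Does the normal submodel still describe the difficulty of $\mathscr C_2$ when performance is measured by the probability of an error? Two moments do not determine such probabilities, and the central limit theorem does not hold uniformly over the class.

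To make the question precise, fix $\tau>0$ and put

$$
h_n=\left(\frac{15B\tau^2}{4bC^2n}\right)^{1/5},\qquad \theta_n=\frac{Ch_n^2}{2}.\tag{1.2}
$$

A rule, possibly randomized, declares $m(0)$ to be positive or negative. Let $e_+$ be its largest error probability over the members of $\mathscr C_2$ with $m(0)\ge\theta_n$, and let $e_-$ be the same quantity for $m(0)\le-\theta_n$. The minimax error probability is

$$
\mathcal E(n,\tau)=\inf_{\text{rules}}\max(e_+,e_-).
$$

To first order, the local linear smoother with the Epanechnikov kernel and bandwidth $h_n$ has maximum bias $\theta_n/5$ and maximum standard deviation $4\theta_n/(5\tau)$. Normal theory therefore suggests the limit $\Phi(-\tau)$. We prove that the answer depends on the strength of the signal:

1. If $\tau^2\le1/2$, then $\mathcal E(n,\tau)\to e^{-\tau^2}/2$, which exceeds $\Phi(-\tau)$.
2. There is an absolute constant $\tau_0$ such that $\mathcal E(n,\tau)\to\Phi(-\tau)$ for every $\tau\ge\tau_0$.

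The second statement is an equality at each fixed $\tau$. Once the required error probability is small enough, allowing arbitrary noise of the same variance costs nothing asymptotically.

Section 2 constructs the two procedures that attain these limits, and Section 3 gives their finite-sample properties. The minimax results are in Section 4. Section 5 treats the estimation of a mean and reviews earlier work. Section 6 contains the proofs.

**2. Two modifications of the local linear smoother.** Both procedures start from kernel-weighted residuals. Write $h=h_n$ and $n_1=\lceil n/\log n\rceil$, with $n$ large. Suppose that $J$ of the first $n_1$ design points lie in $[-h,h]$. Let $\hat L$ be the least squares line for these $J$ observations (zero if it is not unique), and let $\hat f=\max\{b,J/(2n_1h)\}$. For the other $n-n_1$ observations define

$$
V_i=\hat L(0)+\frac{K_h(X_i)\{Y_i-\hat L(X_i)\}}{\hat f},\qquad K_h(x)=\frac3{4h}\left[1-\frac{x^2}{h^2}\right]_+ .\tag{2.1}
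$$

The average of the $V_i$ is a one-step version of the local linear smoother. We shall combine them nonlinearly. Set

$$
\eta_n=\left(\frac45-\frac1{\log n}\right)\theta_n,\qquad w_n=\left(1+\frac1{\log n}\right)\frac{3B}{5bh},\qquad \delta_n=\frac{\eta_n^2}{w_n},\tag{2.2}
$$

and call $\xi_i=\eta_nV_i/w_n$ the scores, renumbered from $1$. By (1.2),

$$
n\delta_n\le\tau^2,\qquad n\delta_n\to\tau^2.\tag{2.3}
$$

2.1. *A sequential rule.* Define

$$
a(u,\rho)=\frac{1-\rho}{2}\,e^{-u(1+\rho)^2},\qquad u\ge0,\quad -1\le\rho\le1.\tag{2.4}
$$

As a function of $\rho$, it decreases continuously and strictly from $1$ to $0$. Given scores $\xi_1,\dots,\xi_N$, a number $\delta>0$ and a starting value $\rho_0$, put $u_i=(N-i)\delta$ and determine $\rho_1,\dots,\rho_N$ from

$$
\begin{gathered}
a(u_i,\rho_i)=\min\left\{1,\ c_i\,a(u_{i-1},\rho_{i-1})\bigl(1-(1+\rho_{i-1})\xi_i\bigr)^2\right\},\\
c_i=\exp\{\delta(1-\rho_{i-1}^2)+\delta/i\}.
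\end{gathered}\tag{2.5}
$$

The rule declares "positive" with probability $(1+\rho_N)/2$. One may regard $a(u_i,\rho_i)$ and $a(u_i,-\rho_i)$ as the two error probabilities still allowed after step $i$. In the regression problem we take $N=n-n_1$ and $\delta=\delta_n$.

2.2. *A smoothed sum.* Let $\bar x$ denote $x$ clipped to $[-1,1]$. For a parameter $s\ge1$ put

$$
\psi(x)=\bar x-\gamma\bar x^3,\qquad \gamma=\frac16\left(1-\frac1s\right).\tag{2.6}
$$

Given $\xi_1,\dots,\xi_N$, let $y_i=\psi(\xi_i)$. Draw an index $I$ with probabilities proportional to $y_i^2$, and draw an independent $U$ uniformly from $[-1/2,1/2]$. Define

$$
S=\sum_{i=1}^Ny_i+Uy_I,\tag{2.7}
$$

where the last term is zero if no $y_i$ differs from zero. The term $1/s$ in (2.6) removes the first-order effect of skewness. The term $Uy_I$ removes that of a lattice, whose span need not be known.

In the regression problem, let $N$ be an independent Poisson variable with mean $n'=n-2n_1$. Compute $S$ from the first $N$ scores with $s=s_n=n'\delta_n$, and estimate $m(0)$ by

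$$
\hat m=\eta_nS/s_n.\tag{2.8}
$$

If $N>n-n_1$, set $\hat m=0$.

**3. Finite-sample properties.** The following two inequalities do not involve the regression model.

THEOREM 1. *Let $\xi_1,\dots,\xi_N$ be i.i.d. with $E\xi_1^2\le\delta$, and suppose that $s=N\delta\le1/2$. If $E\xi_1\ge\delta$, rule (2.5) declares "negative" with probability at most*

$$
e^{\delta(1+\log N)}a(s,\rho_0).
$$

*If $E\xi_1\le-\delta$, it declares "positive" with probability at most $e^{\delta(1+\log N)}a(s,-\rho_0)$.*

THEOREM 2. *There is an absolute constant $s_0$ with the following property. Let $s\ge s_0$, and let $\xi_1,\dots,\xi_N$ be the points of a Poisson process on the line whose finite intensity measure $\nu$ satisfies $\int x^2\,d\nu\le s$. Then*

$$
P\left\{S\le\int x\,d\nu-s\right\}\le\Phi(-\sqrt s),\qquad P\left\{S\ge\int x\,d\nu+s\right\}\le\Phi(-\sqrt s).\tag{3.1}
$$

There is no remainder term in (3.1). The proof shows that any departure from normality improves the exponential part of the tail probability by more than it can damage the remaining factor.

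**4. Asymptotic minimax theory.**

4.1. *Two submodels.* The hardest pair of regression functions is $\pm g$, where

$$
g(x)=[\theta_n-Cx^2/2]_+,\qquad \frac{nb}{B}\int g^2(x)\,dx=\tau^2.\tag{4.1}
$$

This is the extremal pair used by Fan (1993), and adding $N(0,B)$ errors gives his normal submodel. For a second submodel, fix $r\in(-1,1)$ and put $q_\pm(x)=(1\pm r)^2g^2(x)/B$. Given $X=x$, let

$$
Y=\begin{cases}-rg(x)&\text{with probability }1-q_\pm(x),\\[2pt] -rg(x)\pm\dfrac{B}{(1\pm r)g(x)}&\text{with probability }q_\pm(x).\end{cases}\tag{4.2}
$$

The conditional mean is $\pm g(x)$ and the conditional variance is at most $B$. Unless a jump occurs, the responses are the same under both signs.

THEOREM 3. *For every $\tau>0$, every $r\in(-1,1)$ and every sequence of rules,*

$$
\liminf_{n\to\infty}\,(e_++e_-)\ge2\Phi(-\tau),\tag{4.3}
$$

$$
\liminf_{n\to\infty}\left\{e^{\tau^2(1+r)^2}e_++e^{\tau^2(1-r)^2}e_-\right\}\ge1.\tag{4.4}
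$$

*In particular, $\liminf\mathcal E(n,\tau)\ge\max\{\Phi(-\tau),e^{-\tau^2}/2\}$.*

REMARK 1. The bounds persist if $(X,Y)$ is required to have a joint density. Use (4.2) with $B-1/n$ in place of $B$, and add independent $N(0,1/n)$ noise.

4.2. *Weak signals.* When the signal is weak, the jump submodels determine the entire power function.

THEOREM 4. *Let $\tau^2\le1/2$ and $0<p<1$. Among all sequences of rules with*

$$
\limsup e_-\le p\,e^{-4\tau^2(1-p)^2},
$$

*the smallest possible value of $\liminf e_+$ is*

$$
(1-p)\,e^{-4\tau^2p^2}.
$$

*It is attained as a limit by the sequential rule with $\rho_0=2p-1$. Moreover, $\mathcal E(n,\tau)\to e^{-\tau^2}/2$.*

As $p$ varies, the first display covers every significance level in $(0,1)$. At $\tau^2=1/2$ the limiting minimax error probability is about $0.303$, whereas the normal submodel gives about $0.240$.

4.3. *Strong signals.* Put $\tau_0=(s_0+1)^{1/2}$, with $s_0$ from Theorem 2. This constant does not depend on those in (1.1).

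THEOREM 5. *Let $\tau\ge\tau_0$. For either choice of sign, estimator (2.8) satisfies*

$$
\limsup_{n\to\infty}\ \sup_{\mathscr C_2}P\{\pm(\hat m-m(0))\ge\theta_n\}\le\Phi(-\tau).\tag{4.5}
$$

*No estimator satisfies both inequalities with a smaller right-hand side. Moreover, $\mathcal E(n,\tau)\to\Phi(-\tau)$.*

REMARK 2. Theorem 5 does not follow from a comparison of experiments. Letting $r\downarrow-1$ in (4.4) shows that, for every $\tau$, the power guaranteed over $\mathscr C_2$ is asymptotically at most $e^{4\tau^2}$ times the size. In the normal submodel this ratio is unbounded as the size decreases. Thus the normal submodel is never least favorable at all levels at once.

**5. Discussion.** The difference $e^{-\tau^2}/2-\Phi(-\tau)$ is positive for $0<\tau\le1.2$, so any admissible $\tau_0$ exceeds $1.2$. We have not computed $\tau_0$, and we do not claim that Theorem 5 covers the customary 5% level. We also have not determined the limit for $2^{-1/2}<\tau<\tau_0$. A natural candidate is the maximum appearing in Theorem 3.

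5.1. *Estimating a mean.* Theorem 2 also settles the corresponding question for a mean, at high confidence levels.

THEOREM 6. *Let $Y_1,\dots,Y_n$ be i.i.d. with unknown mean $\vartheta$ and variance at most a known $\sigma^2>0$. For every fixed $\tau\ge\tau_0$,*

$$
\lim_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup P\left\{|\hat\vartheta-\vartheta|\ge\frac{\tau\sigma}{\sqrt n}\right\}=2\Phi(-\tau).
$$

*Here the infimum is over randomized estimators and the supremum is over all such distributions.*

5.2. *Relation to other work.* For normal errors, the reduction of testing and confidence problems to a hardest pair goes back to Donoho and Liu (1991) and Donoho (1994). Armstrong and Kolesár (2018, 2020) develop it for regression, and extend it to other errors under conditions that give a uniform central limit theorem. Romano and Wolf (2000) obtain valid intervals of asymptotically normal-theory length for the mean of bounded variables. Such conditions exclude (4.2).

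The closest result under a variance bound alone is that of Catoni (2012). As $n\to\infty$, his bound on each tail in Theorem 6 is $e^{-\tau^2/2}$, which exceeds $\Phi(-\tau)$ by a factor of at least $\tau\sqrt{2\pi}$. Devroye, Lerasle, Lugosi and Oliveira (2016) study the scope of such sub-Gaussian bounds. Lee and Valiant (2022) reach the optimal leading constant without knowing the variance. Van Parys and Zwart (2026) use least favorable pairs with few atoms to obtain sharp leading constants for the bounded-variance class and other moment classes. These constants are sharp as the error probability tends to zero. Theorems 4–6 give exact limits at fixed error probabilities.

Several of our tools are borrowed. The comparison of $e^{-\psi}$ with a quadratic is Catoni's, and the clipped function $x-x^3/6$ appears in Catoni and Giulini (2017). The value of $\gamma$ is the Cornish–Fisher correction; compare Hall (1992). The random term in (2.7) is modeled on the zero-bias construction of Goldstein and Reinert (1997). Bounding a characteristic function on successive intervals goes back to Esseen (1945). Supermartingales built from two moments are used by Wang and Ramdas (2023), among others.

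**6. Proofs.**

PROOF OF THEOREM 1. Fix $i$ and write $\rho=\rho_{i-1}$, $r=\rho_i$, $u=u_i$ and $x=\xi_i$. Put

$$
A_\pm=c_i\,a(u+\delta,\pm\rho)\bigl(1\mp(1\pm\rho)x\bigr)^2.
$$

We claim that

$$
a(u,r)\le A_+,\qquad a(u,-r)\le A_-.\tag{6.1}
$$

The first inequality holds by (2.5). For the second, hold the data fixed. Let $\zeta$ equal $1+\rho$ with probability $(1-\rho)/2$, and $-(1-\rho)$ otherwise. It has mean zero and range of length $2$, and $\zeta^2=1-\rho^2+2\rho\zeta$. With $\varepsilon=r-\rho$, define

$$
\Lambda=(u+\delta)\zeta^2-u(\zeta+\varepsilon)^2=\delta(1-\rho^2)-u\varepsilon^2+2(\delta\rho-u\varepsilon)\zeta .
$$

Hoeffding's (1963) lemma gives $Ee^{t\zeta}\le e^{t^2/2}$ for all $t$. Since $i\delta+u=s\le1/2$, the Cauchy–Schwarz inequality gives

$$
2(\delta\rho-u\varepsilon)^2\le2(i\delta+u)(\delta\rho^2/i+u\varepsilon^2)\le\delta/i+u\varepsilon^2.
$$

Hence $Ee^\Lambda\le c_i$. Another application of the Cauchy–Schwarz inequality yields

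$$
A_+e^{u(1+r)^2}+A_-e^{u(1-r)^2}=c_iE\{(1-\zeta x)^2e^{-\Lambda}\}\ge\frac{c_i\{E(1-\zeta x)\}^2}{Ee^\Lambda}\ge1.\tag{6.2}
$$

If $A_+\ge1$, then $r=-1$ and $a(u,-r)=0$. Otherwise $A_+=a(u,r)$, so the first term in (6.2) is $(1-r)/2$, and (6.2) says that $A_-\ge a(u,-r)$. This proves (6.1).

Now suppose that $\pm E\xi_1\ge\delta$. Conditionally on the earlier scores,

$$
E\bigl(1\mp(1\pm\rho)\xi_i\bigr)^2\le1-2(1\pm\rho)\delta+(1\pm\rho)^2\delta=1-\delta(1-\rho^2).
$$

By (6.1), $Ea(u_i,\pm\rho_i)\le e^{\delta/i}Ea(u_{i-1},\pm\rho_{i-1})$. Iterate this inequality and note that $Ea(0,\pm\rho_N)$ is the error probability. □

Theorem 2 rests on an Edgeworth expansion that needs no Cramér condition. Let $\varphi_v$ be the $N(0,v)$ density, and define

$$
G(\mu,v)=\int_{-\infty}^0e^z\varphi_v(z-\mu)\,dz,\qquad G_j=\frac{\partial^jG}{\partial\mu^j}.
$$

In Lemma 1 and the proof of Theorem 2, all constants implied by $O(\cdot)$ are absolute.

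LEMMA 1. *Let $y_i$ be the points of a Poisson process with finite intensity $\lambda$ on $[-1,1]$. Put $k_j=\int y^j\,d\lambda$, and assume that $v=k_2\ge1$. Let $Z=d+\sum y_i$ for a constant $d$, and let $\mu=EZ$. With $U$ and $I$ as in (2.7),*

$$
E\{e^Z;\,Z+Uy_I\le0\}=G(\mu,v)+\frac{k_3}6G_3(\mu,v)+O(k_4/v).\tag{6.3}
$$

PROOF. Put $\ell^2=k_4/v$, so that $0<\ell\le1$. Define

$$
F(z,y)=e^zP\{z+Uy\le0\},\qquad W=\sum y_i^2,\qquad A=\sum y_i^2F(Z,y_i).
$$

Then $0\le F\le e^{1/2}$, $EW=v$ and $\operatorname{Var}W=k_4$. The event $W=0$ contributes at most $P\{W=0\}\le k_4/v^2$ to the left side of (6.3), and its complement contributes $E\{A/W;\,W>0\}$. Since

$$
\frac1W=\frac{2v-W}{v^2}+\frac{(W-v)^2}{v^2W},
$$

the left side equals $E\{A(2v-W)\}/v^2+O(k_4/v^2)$.

Let $D$ and $D'$ have distribution $y^2\lambda(dy)/v$, independently of each other and of $Z$. The Mecke formulas for sums over points and over pairs of distinct points [Last and Penrose (2017), Chapter 4] give

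$$
EA=vEF(Z+D,D),\qquad E(AW)=v^2EF(Z+D+D',D)+O(k_4).
$$

It is therefore enough to expand $Q=2EF(Z+D,D)-EF(Z+D+D',D)$.

For $y\ne0$, Fourier inversion gives

$$
F(z,y)=\frac1{2\pi}\int\frac{e^{itz}\chi(t,y)}{1-it}\,dt,\qquad \chi(t,y)=Ee^{-(1-it)Uy}=\frac{\sinh\{(1-it)y/2\}}{(1-it)y/2}.
$$

Fubini's theorem applies because $E|D|^{-1}<\infty$. With $\phi(t)=Ee^{itZ}$, we obtain

$$
Q=\frac1{2\pi}\int\frac{\phi(t)\beta(t)}{1-it}\,dt,\qquad \beta(t)=E\{e^{itD}\chi(t,D)\}\,(2-Ee^{itD}).\tag{6.4}
$$

*Frequencies $|t|\le1/\ell$.* We have $ED^2=\ell^2$ and $\chi(t,y)=1+O\{(1+t^2)y^2\}$. Hence

$$
\beta(t)=1-(1-Ee^{itD})^2+O\{(1+t^2)\ell^2\}=1+O\{(1+t^2)\ell^2\}.
$$

Write $\phi(t)=\exp\{it\mu-vt^2/2+R(t)\}$. Taylor's theorem and $\int|y|^3d\lambda\le v\ell$ give

$$
|R(t)|\le\frac{v\ell|t|^3}6,\qquad \left|R(t)-\frac{(it)^3k_3}6\right|\le\frac{v\ell^2t^4}{24}\le\frac{vt^2}{24}.
$$

In particular, $\operatorname{Re}R(t)\le vt^2/24$. Let $\phi_0(t)=e^{it\mu-vt^2/2}\{1+(it)^3k_3/6\}$. It follows that

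$$
|\phi(t)\beta(t)-\phi_0(t)|=O\left\{\ell^2(1+t^2+vt^4+v^2t^6)e^{-vt^2/3}\right\},
$$

and the integral of this bound is $O(\ell^2)$. Also, since $|k_3|\le v$,

$$
\int_{|t|>1/\ell}|\phi_0|\,dt\le\ell^2\int t^2|\phi_0|\,dt=O(\ell^2).
$$

The integral $(2\pi)^{-1}\int\phi_0(t)(1-it)^{-1}dt$ equals $G+k_3G_3/6$. It remains to show that the high frequencies contribute $O(\ell^2)$ to (6.4).

*Frequencies $|t|>1/\ell$.* Put $H(t)=\{\int\sin^2(ty/2)\,d\lambda\}^{1/2}$, so that $|\phi|=e^{-2H^2}$. The identity $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$ gives

$$
E|\chi(t,D)|\le\frac2{|t|}\left(1+E\left|\frac{\sin(tD/2)}D\right|\right)\le\frac2{|t|}\left(1+\frac{H(t)}{\sqrt v}\right).
$$

The integrand in (6.4) is therefore $O(t^{-2}e^{-H^2(t)})$.

For $|u|\le1/\ell$ we have $H^2(u)\ge vu^2/4-k_4u^4/48\ge vu^2/5$. Take any closed interval of length $1/\ell$, and let $t_1$ minimize $H$ on it. For $t$ in the interval, Minkowski's inequality gives

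$$
H(t-t_1)\le H(t)+H(t_1)\le2H(t).
$$

Thus $H^2(t)\ge v(t-t_1)^2/20$, and the integral of $e^{-H^2}$ over the interval is $O(1)$. Summing over the intervals $j/\ell\le|t|\le(j+1)/\ell$, $j\ge1$, gives $O(\sum_j\ell^2/j^2)=O(\ell^2)$. □

PROOF OF THEOREM 2. Since $\psi$ is odd, it suffices to treat the lower tail. We take $s$ large throughout. Define

$$
\omega(x)=\min(x^2,x^4),\qquad \Delta=\left(s-\int x^2d\nu\right)+\int\omega\,d\nu,\qquad \kappa=\int\bar x^3d\nu .
$$

Both terms of $\Delta$ are nonnegative, and

$$
|\kappa|\le\min(s,\sqrt{s\Delta}).\tag{6.5}
$$

Let $Z=s-\int x\,d\nu+\sum\psi(\xi_i)$. Let $\tilde E$ denote expectation when the intensity is changed to $e^{-\psi}\nu$. The probability to be bounded equals $MT$, where

$$
M=Ee^{-Z},\qquad T=\tilde E\{e^Z;\,Z+Uy_I\le0\}.
$$

*Step 1: the factor $M$.* Put $q(x)=1-x+x^2/2$ and $\psi_0(x)=\bar x-\bar x^3/6$. On $[-1,1]$ the derivative of $\log q+\psi_0$ is $x^3(2-x)/(4q)$, and $2-x\ge q$. Hence $\log q+\psi_0\ge x^4/16$ there. For all $x$ we have $q(x)\ge q(\bar x)$ and $q(x)\ge\max(1/2,x^2/4)$. Therefore

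$$
q(x)-e^{-\psi_0(x)}\ge q(x)\left(1-e^{-\bar x^4/16}\right)\ge\omega(x)/128.
$$

Moreover, $e^{-\psi}=e^{-\psi_0}-\bar x^3/(6s)+O(\omega/s)$. Consequently,

$$
\log M=-\frac s2-\frac12\left(s-\int x^2d\nu\right)-\int(q-e^{-\psi})\,d\nu\le-\frac s2-\frac\kappa{6s}-\frac\Delta{256}.\tag{6.6}
$$

If $\Delta\ge\sqrt s$, then (6.5), (6.6) and $T\le e^{1/2}$ give

$$
MT\le\exp(1-s/2-\sqrt s/256)\le\Phi(-\sqrt s).
$$

We may therefore assume that $\Delta<\sqrt s$.

*Step 2: the tilted moments.* We apply Lemma 1 with $\lambda$ the image of $e^{-\psi}\nu$ under $\psi$. For all $x$,

$$
\begin{aligned}
\psi e^{-\psi}&=x-x^2+(\tfrac12-\gamma)\bar x^3+O(\omega),&\qquad \psi^2e^{-\psi}&=x^2-\bar x^3+O(\omega),\\
\psi^3e^{-\psi}&=\bar x^3+O(\omega),& \psi^4e^{-\psi}&=O(\omega).
\end{aligned}
$$

For $|x|\le1$ these are Taylor expansions, and for $|x|>1$ every term is $O(x^2)$. In the notation of the lemma,

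$$
\mu=(\tfrac12-\gamma)\kappa+O(\Delta),\quad v=s-\kappa+O(\Delta),\quad k_3=\kappa+O(\Delta),\quad k_4=O(\Delta).\tag{6.7}
$$

By (6.5), $s/2\le v\le2s$ and

$$
\mu^2+(v-s)^2+k_3^2=O(s\Delta).\tag{6.8}
$$

Lemma 1 gives $T=G(\mu,v)+k_3G_3(\mu,v)/6+O(\Delta/s)$.

*Step 3: cancellation of the skewness.* The heat equation and integration by parts give

$$
\partial G/\partial v=G_2/2,\qquad G(\mu,v)=\varphi_v(\mu)+G_1(\mu,v).\tag{6.9}
$$

For $j\le5$ we have $G_j=O(s^{-(j+1)/2})$, uniformly over all means and over variances in $[s/2,2s]$. In the second identity of (6.9), use $\varphi_v(\mu)\le\varphi_v(0)$ and expand $G_1$ in $\mu$. By (6.8),

$$
G(\mu,v)\le G(0,v)+\mu G_2(0,v)+O(\Delta/s).
$$

Now expand about $(0,s)$, and mark values at that point by a superscript $0$. By (6.8) and then (6.7),

$$
\begin{aligned}
T&\le G^0+\left(\mu+\frac{v-s}2\right)G_2^0+\frac{k_3}6G_3^0+O(\Delta/s)\\
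&=G^0+\kappa\left(\tfrac16G_3^0-\gamma G_2^0\right)+O(\Delta/s).
\end{aligned}
$$

Differentiating (6.9) in $\mu$ shows that $G_2^0=G_1^0=G^0-\varphi_s(0)$ and $G_3^0=G_2^0+\varphi_s(0)/s$. Our choice of $\gamma$ thus gives

$$
\tfrac16G_3^0-\gamma G_2^0=\frac{G^0}{6s}.
$$

Finally, $G^0=e^{s/2}\Phi(-\sqrt s)$ is of exact order $s^{-1/2}$. Therefore

$$
T\le G^0\exp\left\{\frac\kappa{6s}+O(\Delta/\sqrt s)\right\}.
$$

Combining this with (6.6), we find

$$
MT\le\Phi(-\sqrt s)\exp\left\{-\frac\Delta{256}+O(\Delta/\sqrt s)\right\}.
$$

The exponent is nonpositive once $s$ exceeds an absolute constant. □

PROOF OF THEOREM 3. An admissible design density is continuous and integrable, so some translate of it has $f(0)=b$. Use this design. For large $n$, both submodels of Section 4.1 lie in $\mathscr C_2$. The mean of

$$
\Gamma_n=\sum_{i=1}^ng^2(X_i)/B
$$

tends to $\tau^2$, and its variance is at most $\theta_n^2E\Gamma_n/B$. Hence $\Gamma_n\to\tau^2$ in probability.

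In the normal submodel, the Neyman–Pearson lemma applied conditionally on the design gives $e_++e_-\ge2E\Phi(-\Gamma_n^{1/2})$. This proves (4.3).

For (4.4), let $\pi_n$ be the probability that the rule declares "positive" on the data $(X_i,-rg(X_i))_{i\le n}$. Counting only the samples from (4.2) that contain no jump, we get

$$
e_+\ge E\Bigl[(1-\pi_n)\prod_i\{1-q_+(X_i)\}\Bigr],\qquad e_-\ge E\Bigl[\pi_n\prod_i\{1-q_-(X_i)\}\Bigr].
$$

Since $\sup q_\pm\to0$, the two bounded products converge in probability to $e^{-\tau^2(1\pm r)^2}$. This proves (4.4). The last assertion follows from (4.3) and from (4.4) with $r=0$. □

The upper bounds require the first two moments of the variables (2.1).

LEMMA 2. *With probability tending to one uniformly over $\mathscr C_2$, the first $n_1$ observations are such that, conditionally on them,*

$$
|EV_i-m(0)|\le\theta_n-\eta_n,\qquad EV_i^2\le w_n.\tag{6.10}
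$$

PROOF. All bounds in this proof are uniform over the class. On $[-h,h]$ we have $f=f(0)\{1+O(h^\alpha)\}$. The binomial variable $J$ has relative standard deviation $O\{(n_1h)^{-1/2}\}$. Thus, with probability tending to one, $J\ge n_1hb$ and

$$
\sup_{|x|\le h}|f(x)/\hat f-1|\le n^{-\alpha/10}.\tag{6.11}
$$

The $J$ values $X_i/h$ have density $1/2+o(1)$ on $[-1,1]$, so their empirical variance exceeds $1/4$ with probability tending to one. On that event, the least squares weights defining $\hat L(\pm h)$ are each $O(1/J)$. They reproduce lines exactly. Given the design, $\hat L(\pm h)$ therefore has bias $O(\theta_n)$ and variance $O(1/J)=O(\theta_n^2\log n)$. On $[-h,h]$, $m$ is within $\theta_n$ of a line. Chebyshev's inequality now shows that, with probability tending to one,

$$
\sup_{|x|\le h}|\hat L(x)-m(x)|\le\theta_n\log n.\tag{6.12}
$$

Assume (6.11) and (6.12). Since $\int K_h\hat L=\hat L(0)$,

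$$
EV_i=\int K_hm+O(\theta_nn^{-\alpha/10}\log n),\qquad \left|\int K_hm-m(0)\right|\le\frac{\theta_n}5.
$$

Since $\hat f\ge b$,

$$
E\{V_i-\hat L(0)\}^2\le(B+\theta_n^2\log^2n)(1+n^{-\alpha/10})\frac3{5bh}.
$$

Also $|\hat L(0)|\le C^*+1$, so replacing $V_i-\hat L(0)$ by $V_i$ multiplies this bound by at most $1+O(h^{1/2})$. All these relative errors are $o(1/\log n)$, and (6.10) follows. □

PROOF OF THEOREM 4. Under (6.10) the scores are conditionally i.i.d. with $E\xi_i^2\le\delta_n$, and $\pm m(0)\ge\theta_n$ implies $\pm E\xi_i\ge\delta_n$. By (2.3), Theorem 1 applies. Because $\delta_n\log n\to0$, it gives

$$
\limsup e_\pm\le a(\tau^2,\pm\rho_0).
$$

For $\rho_0=2p-1$ these are the two values in the theorem. They satisfy (4.4) with equality at $r=\rho_0$. Hence no sequence of rules meeting the constraint on $e_-$ has a smaller $\liminf e_+$. The last assertion follows from the case $p=1/2$ and Theorem 3. □

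PROOF OF THEOREM 5. Condition on a first subsample satisfying (6.10). Since $P\{N>n-n_1\}\le n/n_1^2\to0$, we may extend the scores to an infinite i.i.d. sequence. The first $N$ of them form a Poisson process whose intensity satisfies

$$
\int x^2d\nu\le s_n,\qquad \int x\,d\nu=s_nEV_i/\eta_n.
$$

As $s_n\to\tau^2>s_0$, Theorem 2 yields

$$
P\{\pm(\hat m-EV_i)\ge\eta_n\}\le\Phi(-\sqrt{s_n})+o(1).\tag{6.13}
$$

Together with the bias bound in (6.10), this proves (4.5).

Any estimator gives a rule, namely to declare "positive" when the estimate is positive. The two error probabilities of this rule are bounded by the estimator's two suprema in (4.5). The remaining assertions therefore follow from (4.3). □

PROOF OF THEOREM 6. Let $\bar Y$ be the mean of the first $n_1$ observations. Uniformly with probability tending to one, $(\bar Y-\vartheta)^2\le\sigma^2/\log n$. For the other observations put $V_i=Y_i-\bar Y$, and replace (2.2) by

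$$
\eta_n=\tau\sigma/\sqrt n,\qquad w_n=\sigma^2(1+1/\log n),\qquad \delta_n=\eta_n^2/w_n.
$$

Conditionally, $EV_i=\vartheta-\bar Y$ and $EV_i^2\le w_n$. Also $n\delta_n\to\tau^2$. Thus (6.13) holds for the statistic (2.8), and $\hat\vartheta=\bar Y+\hat m$ gives the upper bound.

For the lower bound, take $N(\vartheta,\sigma^2)$ observations and a normal prior whose variance tends to infinity. The posterior is normal with variance tending to $\sigma^2/n$, so the Bayes risk tends to $2\Phi(-\tau)$. □

**REFERENCES**

ARMSTRONG, T. B. and KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

ARMSTRONG, T. B. and KOLESÁR, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* **11** 1–39.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

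CATONI, O. and GIULINI, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

DEVROYE, L., LERASLE, M., LUGOSI, G. and OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence. III. *Ann. Statist.* **19** 668–701.

ESSEEN, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* **77** 1–125.

FAN, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.

GOLDSTEIN, L. and REINERT, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

HALL, P. (1992). On the removal of skewness by transformation. *J. Roy. Statist. Soc. Ser. B* **54** 221–228.

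HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

LEE, J. C. H. and VALIANT, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science* 672–683.

ROMANO, J. P. and WOLF, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28** 756–778.

VAN PARYS, B. P. G. and ZWART, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

WANG, H. and RAMDAS, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* **163** 168–202.
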